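# On the Size of Lagrange Multipliers and Calmness Constants without Constraint Qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider global minimization on the $n$-dimensional cube under $m$ constraints, $p$ of which are equations ($1\le p<n$). The data are bounded in a Hölder norm of order $k>1$; no convexity or constraint qualification is assumed. We determine the exact worst-case order of the measure of the feasible right-hand sides, in a fixed box, whose calmness constant exceeds $t$. For $p\ge2$ this order is $1/t$ if and only if $k\ge n-p+2$; for $p=1$, if and only if $k\ge n$. The Lagrange multipliers obey a uniform $L^1$ bound if and only if $k\ge n-p+1$. For metric regularity, no finite $k$ gives the order $1/t$.

## 1 Introduction

This paper is concerned with the existence of multipliers for constrained extremum problems, and with how large they must be. Since the work of Karush, John, Kuhn and Tucker, existence has been obtained from constraint qualifications, which ignore the objective function, or from regularity conditions, which take it into account. Moldovan and Pellegrini [12] characterized regular linear separation in the image space [7] and compared it with calmness and with metric regularity. Their examples show that the three properties differ at individual points. Here we ask how often multipliers, calmness and metric regularity are available with constants of a given size, when the right-hand side of the constraints varies.

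Qualitative answers are classical. Problems with inequality constraints only are calm for almost every right-hand side [5]. For sufficiently smooth data, Sard's theorem gives a constraint qualification almost everywhere [14]; see [3, 6] for the semialgebraic case. These results do not bound the constants. Such a bound matters because the calmness constant is the least parameter that makes the penalty function exact [4].

The closest quantitative result is Yomdin's form of Sard's theorem [17, 18]. For $p$ equations of smoothness $k$ in $n$ variables, put $N=n-p+1$. For $k>N$, that theorem bounds by a multiple of $t^{-(k-N)/(k-1)}$ the measure of the values at which the Jacobian has a singular value below $1/t$. The exponent tends to $0$ as $k\downarrow N$ and never reaches $1$.

Our main result, Theorem 5.1, shows that calmness obeys a different and better law. For normalized problems on the cube with $2\le p<n$, the largest possible measure of the right-hand sides whose calmness constant exceeds $t$ has exact order

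$$1\quad (k<N),\qquad t^{-2+(N+1)/k}\quad (N\le k\le N+1),\qquad t^{-1}\quad (k\ge N+1).$$

For $p=1<n$ the order passes directly from $1$ to $1/t$ at $k=n$. All endpoint cases are included, with no logarithmic loss.

In Section 2 we count connected components of level sets. The integrability of this number at the smoothness of Sard's theorem goes back to Kronrod [10] and Vitushkin [15]; see also [8, 18]. We give a proof, based on Yomdin's polynomial approximation, because we need a truncated count below that smoothness. Section 3 records a flatness property of polynomial images, in the spirit of [11]. In Section 4 we deduce from the component count that multipliers are integrable and, for equality constraints, that the image has finite perimeter. Section 5 contains the main theorem. Its new step is to charge each failure of conical separation in the image space to components of level sets, without loss in the sum over scales. Section 6 makes the comparison with metric regularity. The examples adapt the nested-cube constructions of Whitney [16] and Kaufman [9].

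The following notation will be used:

- $|\cdot|$ is the Euclidean or operator norm, $B(y,r)$ is a closed ball, and $d(y;S)$ is the distance from $y$ to $S$;
- $\operatorname{meas}S$ is the Lebesgue measure of $S$, and $\operatorname{cc}S$ is the number of its connected components;
- if $k=l+\theta$ with $l$ an integer and $0<\theta\le1$, then $\|\Phi\|_k$ is the maximum of the uniform norms of the derivatives of orders $0,\dots,l$ and of the $\theta$-Hölder constant of the $l$-th derivative. For integer $k$ this is the $C^{k-1,1}$ norm;
- $\mathbb T^n=\mathbb R^n/\mathbb Z^n$, and maps on $\mathbb T^n$ are also regarded as periodic maps on $\mathbb R^n$;
- a *dyadic cube* is a closed dyadic subcube $Q$ of $[0,1]^n$, and $3Q$ is the concentric cube of triple side;
- $a\lesssim b$ means $a\le Cb$, where $C$ depends only on the dimensions and on $k$; $a\asymp b$ means $a\lesssim b\lesssim a$.

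## 2 A bound for the components of level sets

A semialgebraic set has *bounded complexity* if the number and the degrees of its defining polynomials are $\lesssim1$. We use the following known facts.

**(F1)** A set defined by a fixed first-order formula with real parameters has bounded complexity. It has $\lesssim1$ components, and they are arcwise connected [2].

**(F2)** Let $S\subset\mathbb R^d$ have bounded complexity, dimension at most $j$ and diameter at most $r$. Then its $w$-neighbourhood has measure $\lesssim w^{d-j}(r+w)^j$ [18, Ch. 5].

**(F3)** Let $P:\mathbb R^n\to\mathbb R^d$, $d\le n$, be a polynomial map of degree at most $k$, and let $\lambda_1\ge\dots\ge\lambda_d\ge0$. Consider the points of a cube of side $s$ at which the singular values $\sigma_1\ge\dots\ge\sigma_d$ of $P'$ satisfy $\sigma_i\le\lambda_i$ for all $i$. Their image can be covered by $\lesssim\sum_{i=0}^d\lambda_1\cdots\lambda_i(s/\delta)^i$ balls of radius $\delta$ [17], [18, Ch. 7].

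**(F4)** If $k\ge\max\{2,n-d+1\}$, the critical values of a map $\Phi:\mathbb T^n\to\mathbb R^d$ with $\|\Phi\|_k<\infty$ form a null set [1].

**(F5)** If $Y$ is a closed proper subset of a continuum $Z$, every component of $Y$ meets the boundary of $Y$ in $Z$ [13, Ch. 5].

Throughout this section $k\ge2$, $1\le d\le n$, and $\Phi:\mathbb T^n\to\mathbb R^d$ satisfies $\|\Phi\|_k\le1$. Put $\sigma(x):=\sigma_d(\Phi'(x))$ and $\tau(x):=\sigma_{d-1}(\Phi'(x))$, with $\tau\equiv1$ if $d=1$.

For a dyadic cube $Q$ of side $s$, let $P_Q$ be the Taylor polynomial of degree $l$ at its centre. There is $A=A(n,k)\ge1$ such that

$$|\Phi-P_Q|\le As^k,\qquad |\Phi'-P_Q'|\le As^{k-1}\qquad\text{on }3Q.\tag{1}$$

Define $M$ by $3^{-d}(2^{1-k}M-A)=A+1$. In particular, $M>2A$.

**Definition 2.1.** For $x\in Q$, let $W(x,Q)$ be the component containing $x$ of
$$\{z\in3Q:\ |\Phi(z)-\Phi(x)|\le3As^k\}.$$
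The point $x$ is *$Q$-stable* if $\sigma\ge Ms^{k-1}$ on $W(x,Q)$.

For $s\le\eta\le1$, let $Y(Q,\eta)$ be the closed $3As^k$-neighbourhood of
$$\Phi\big(\{z\in3Q:\ \sigma(z)\le Ms^{k-1},\ \tau(z)\le\eta\}\big).$$
Apply (F3) to $P_Q$ with $\delta=s^k$, $\lambda_d=Cs^{k-1}$, $\lambda_{d-1}=C\eta$ and the remaining $\lambda_i=C$. Since $s^{k-1}\le\eta$, this and (1) give

$$\operatorname{meas}Y(Q,\eta)\lesssim\eta\,s^{k+d-1}.\tag{2}$$

For $d=1$ the set is empty unless $\eta=1$. Observe that $\Phi(x)\in Y(Q,1)$ whenever $x\in Q$ is not $Q$-stable.

**Theorem 2.1.** *Let $0<r\le1$. The number of components of $\Phi^{-1}(y)$ that contain a $Q$-stable point, for some $Q$ of side at least $r$, is bounded by a function of $y$ whose integral is*
$$\lesssim\max\{1,\ r^{\,k-(n-d+1)}\}.$$
*If $k\ge n-d+1$, then $\operatorname{cc}\Phi^{-1}(y)$ is bounded almost everywhere by a function whose integral is $\lesssim1$.*

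**Proof.** We proceed in three steps.

**(A)** *For given $Q$ and $y$, the $Q$-stable points of $\Phi^{-1}(y)$ lie in $\lesssim1$ components of $\Phi^{-1}(y)$.*

These points belong to $S=\{x\in Q:|P_Q(x)-y|\le As^k\}$. By (F1), it suffices to show that two of them, $x$ and $\tilde x$, which are joined by a path in $S$, are also joined in $\Phi^{-1}(y)$.

On such a path $|\Phi-y|\le2As^k$, so the path lies in $W(x,Q)$. Move it by the vector field
$$-\Phi'^{\,T}(\Phi'\Phi'^{\,T})^{-1}(\Phi-y),$$
which is locally Lipschitz where $\sigma>0$. Along a trajectory $\Phi-y$ decays exponentially. While the trajectory stays in $W(x,Q)$, its length is at most $2As^k/(Ms^{k-1})<s$. Hence it never leaves $W(x,Q)$. The moving path converges uniformly to a path in $\Phi^{-1}(y)$ with the same endpoints.

**(B)** For $\eta=1,\frac12,\frac14,\dots$, let $\mathcal G_\eta$ be the family of dyadic cubes $Q$ for which some $z_Q\in3Q$ satisfies
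$$M(s/2)^{k-1}\le\sigma(z_Q)\le Ms^{k-1},\qquad \eta/2<\tau(z_Q)\le\eta.$$
We claim that

$$\sum_{Q\in\mathcal G_\eta}\operatorname{meas}Q\lesssim1+\log(1/\eta).\tag{3}$$

Each generation of cubes has total measure $1$. We may therefore restrict the sum to $s\le c\eta$, where $c$ is a small constant. For such a cube, each of the first $d-1$ singular values of $P_Q'$ varies on $3Q$ by a factor of at most $3$.

The polynomial $\det(P_Q'P_Q'^{\,T})=\prod_i\sigma_i(P_Q')^2$ has bounded degree. By Markov's inequality, it is at least half of its maximum over $3Q$ on some cube $B_Q\subset3Q$ of side $\asymp s$. Thus $\sigma_d(P_Q')\ge3^{-d}\sigma_d(P_Q'(z_Q))$ on $B_Q$. From (1) and the choice of $M$,
$$\sigma\ge s^{k-1}\quad\text{on }B_Q.$$

Let $\tilde Q\in\mathcal G_\eta$ have side at most $c's$, where $c'$ is another small constant. Then $\sigma(z_{\tilde Q})<s^{k-1}$, so $z_{\tilde Q}\notin B_Q$. Consequently $3\tilde Q$, and with it $B_{\tilde Q}$, misses the concentric cube $\frac12B_Q$. The cubes $\frac12B_Q$ therefore have bounded overlap. They lie in $[-1,2]^n$, and (3) follows.

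**(C)** For each component to be counted, choose a largest cube $Q_1$ such that the component contains a $Q_1$-stable point $x$. By (A), each cube is chosen $\lesssim1$ times. The unit cube occurs only for $|y|\le1$.

Otherwise, let $Q$ be the parent of $Q_1$, of side $s$. Then $\sigma(x)\ge M(s/2)^{k-1}$, and $x$ is not $Q$-stable. The connected set $W(x,Q)$ thus contains a point $z$ with $M(s/2)^{k-1}\le\sigma(z)\le Ms^{k-1}$. If $\tau(z)\le s$, then $y\in Y(Q,s)$. If not, then $y\in Y(Q,\eta)$ for some $\eta\ge s$ with $Q\in\mathcal G_\eta$.

A constant multiple of the sum of the indicator functions of these sets and of the unit ball bounds the count. By (2), its integral is
$$\lesssim1+\max\{1,r^{k-(n-d+1)}\}\Big(\sum_Q s\operatorname{meas}Q+\sum_\eta\eta\sum_{Q\in\mathcal G_\eta}\operatorname{meas}Q\Big).$$
The expression in parentheses is $\lesssim1$ by (3).

Finally, let $k\ge n-d+1$. If $y$ is a regular value, each point of $\Phi^{-1}(y)$ is $Q$-stable for every sufficiently small $Q$ containing it. Let $r\downarrow0$ and use (F4). $\square$

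## 3 A flatness property of polynomial images

**Lemma 3.1.** *Put $\varepsilon=10^{-3}$. Let $P:\mathbb R^n\to\mathbb R^d$ be a polynomial map of degree at most $k$, and let $Q$ be a closed cube. There are compact sets of bounded complexity*
$$\emptyset=\Sigma_{-1}\subseteq\Sigma_0\subseteq\dots\subseteq\Sigma_d=P(Q),\qquad\dim\Sigma_j\le j,$$
*with the following property. If $z\in\Sigma_j$ and $d(z;\Sigma_{j-1})>2R>0$, there are a $j$-dimensional subspace $L$ and a continuous map $\xi:L\cap B(O,R)\to Q$ such that*
$$P(\xi(h))\in\Sigma_j,\qquad|P(\xi(h))-z-h|\le\varepsilon|h|.$$

**Proof.** Let $\chi(z)$ be the lexicographically least point of $Q\cap P^{-1}(z)$. Fix a finite semialgebraic partition of each Grassmannian, so fine that any plane of a class is a graph of slope at most $\varepsilon$ over any other plane of that class.

Given $\Sigma_j$, let $U_j$ be the set of its points near which three conditions hold: $\Sigma_j$ is a $j$-dimensional $C^1$ manifold, $\chi|_{\Sigma_j}$ is continuous, and the tangent planes stay in one class. Put $\Sigma_{j-1}:=\Sigma_j\setminus U_j$. This set is compact, and it has dimension less than $j$ by $C^1$ cell decomposition. Its complexity is bounded by (F1).

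For $z$ as in the statement, let $L$ be the tangent plane at $z$. On the component of $U_j$ containing $z$, the orthogonal projection onto $z+L$ is a local diffeomorphism, whose local inverses have slope at most $\varepsilon$. A lift of the segment $[z,z+h]$, $|h|\le R$, starting at $z$ has length less than $2R$, so it cannot approach $\Sigma_{j-1}$. Since $\Sigma_j$ is closed, the whole segment lifts. The endpoint of the lift depends continuously on $h$ and lies within $\varepsilon|h|$ of $z+h$. Apply $\chi$ to it. $\square$

## 4 Regularity for constrained optimization

From now on
$$1\le p\le m,\qquad p<n,\qquad k>1,\qquad N:=n-p+1\ge2.$$
Put $X:=[0,1]^n$ and $D:=O_p\times\mathbb R_+^{m-p}$. For $f:X\to\mathbb R$, $g:X\to\mathbb R^m$ and $b\in\mathbb R^m$, consider the problem

$$V(b):=\min f(x),\quad\text{s.t. }\ g(x)-b\in D,\quad x\in X.\tag{4}$$

We set $V(b)=+\infty$ if there is no feasible point. The problem is *normalized* if $\|(f,g)\|_k\le1$. Let
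$$\mathcal B:=\{b\in[-1,1]^m:\ V(b)<+\infty\}.$$

A *multiplier* at a global solution $\bar x$ is a vector $\lambda\in\mathbb R^p\times\mathbb R_+^{m-p}$ such that
$$\langle\lambda,g(\bar x)-b\rangle=0,\qquad\Big\langle\nabla f(\bar x)-\sum_i\lambda_i\nabla g_i(\bar x),\ x-\bar x\Big\rangle\ge0\quad\forall x\in X.$$

The *calmness constant* $\rho(b)\in[0,+\infty]$ is the infimum of the $t\ge0$ such that $V(\tilde b)\ge V(b)-t|\tilde b-b|$ for all $\tilde b$. This inequality is equivalent to

$$f(x)+t\,d(g(x)-b;D)\ge V(b)\qquad\forall x\in X.\tag{5}$$

In the notation of [12], (5) says that the function $u-t\,d(v;D)$, which is positive on $\mathcal H=\{(u,v):u>0,\ v\in D\}$, is nonpositive on the image $\{(V(b)-f(x),\,g(x)-b):x\in X\}$. It is therefore a regular conical separation in the image space.

We shall use two reductions. Neither changes $V$ or $\rho$ on $\mathcal B$.

**(R1)** The substitution $x_i=(1+\cos2\pi\vartheta_i)/2$ replaces the cube by a torus and preserves the image.

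**(R2)** Slack variables in $[0,2]$ turn the inequalities into equations. This range suffices because, for $b\in\mathcal B$, the point of $D$ nearest to $g(x)-b$ has coordinates in $[0,2]$. There are now $n+m-p$ variables and $m$ equations, so $N$ is unchanged.

Afterwards we restore the normalization by dividing $f$, $g$ and $b$ by one constant. This preserves $\rho$ and $\nabla V$.

**Theorem 4.1.** *(i) Let $k\ge N$ and let (4) be normalized. For almost every $b\in\mathcal B$, the gradient $\lambda(b)=\nabla V(b)$ exists and is a multiplier at every global solution. Moreover,*
$$\int_{\mathcal B}|\lambda(b)|\,db\lesssim1.$$
*If $p=m$, the image $(f,g)(X)$ has perimeter $\lesssim1$.*

*(ii) Let $k<N$. For every $t\ge1$ there are a normalized $C^\infty$ problem and a subset of $\mathcal B$ of measure $\gtrsim1$ on which $\rho(b)>t$ and every multiplier at every global solution has norm greater than $t$.*

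**Proof of (i).** Apply (R2) and (R1). The regular values of $g$ in its range form an open set $U$, which has full measure in the range by (F4). By compactness and the implicit function theorem, $V$ is locally Lipschitz on $U$. Hence it is differentiable at almost every $b\in\mathcal B$.

Take such a $b$ in the interior of $[-1,1]^m$ and return for a moment to the original problem. The function $(x,a)\mapsto f(x)-V(g(x)-a)$ is nonnegative on $X\times D$ and vanishes at $(\bar x,g(\bar x)-b)$. Its first-order optimality conditions say exactly that $\nabla V(b)$ is a multiplier.

In the reduced problem, fix $i$ and let $\hat g$ be $g$ without its $i$-th component. Consider the line on which the other coordinates of $b$ equal $\beta$. By the area formula, the integral of $|\partial_iV|$ over the part of this line in $U$ equals
$$\int\#\{b_i:\ b\in U,\ V(b)=c,\ \partial_iV(b)\text{ exists and is nonzero}\}\,dc.$$
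Each point counted belongs to the set $g_i((f,\hat g)^{-1}(c,\beta))$. It is a boundary point of this set, because $V>c$ at arbitrarily close points of the line. The set is a union of at most $\operatorname{cc}(f,\hat g)^{-1}(c,\beta)$ intervals. Integrating in $\beta$ and using Theorem 2.1 with $d=m$ gives $\int_U|\partial_iV|\lesssim1$.

In the same way, the section of the image by a line parallel to a coordinate axis is a union of intervals, and their number has integral $\lesssim1$ over all such lines. Thus the indicator function of the image has total variation $\lesssim1$. $\square$

Part (ii), and the lower bounds of the next sections, rest on the following lemma.

**Lemma 4.1.** *Let $n_0,d,J$ be positive integers with $kd\ne n_0$. Put*
$$r=2^{-dJ},\qquad h=\min\{2^{-n_0J},\,r^k\}.$$
*There is a $C^\infty$ map $G:\mathbb R^{n_0}\to\mathbb R^d$, supported in $(0,1)^{n_0}$, with the following properties, uniformly in $J$:*

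- *$\|G\|_k\lesssim1$;*
- *the range of $G$ is a finite union of segments;*
- *each point of the lattice $h\{0,\dots,2^{n_0J}-1\}^d$ is the constant value of $G$ on a subcube of $(0,1)^{n_0}$ of side $\asymp r$.*

**Proof.** For $1\le j\le J$, put $i=j$ if $kd<n_0$, and $i=J+1-j$ otherwise. Let $\gamma_j=(i+1)^{-2}$, so that $\prod_j(1-\gamma_j)\ge\frac12$.

Start from the unit cube. Divide each cube of generation $j-1$ into $2^{n_0d}$ equal cubic cells, labelled by $a\in\{0,\dots,2^{n_0}-1\}^d$. Shrink each cell about its centre by the factor $1-\gamma_j$ to obtain a cube of generation $j$. To the cell attach the function $h2^{n_0(J-j)}a\psi$, where $\psi$ is a standard cut-off function, equal to $1$ on the smaller cube and supported in the interior of the cell. Let $G$ be the sum of all these functions.

The contribution of generation $j$ has norm
$$\lesssim h2^{n_0(J-j)}(2^{dj}/\gamma_j)^k\lesssim2^{-|kd-n_0|i}(i+1)^{2k},$$
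and these bounds are summable. At any point at most one cut-off function lies strictly between $0$ and $1$, which gives the second property. The third follows by expanding the lattice points in base $2^{n_0}$. $\square$

An example with $d\le p$ equations in $n_0=n-p+d$ variables yields an example of the form (4). Take the remaining $p-d$ variables as the remaining equality functions, put $g_i\equiv0$ for $i>p$, and normalize. The lower bounds below are preserved, up to constant factors in the measures.

**Example 4.1.** Let $k\ne N$, $n_0=N$ and $d=1$. In each of the $2^{NJ}$ cubes given by the lemma, place a rescaled copy of a fixed smooth bump function. Choose the bump with range $[0,1]$ and with nonzero gradient wherever its value is in $(0,1)$. Let $\varphi$ be the sum of the copies, and put
$$f=-r^k\varphi,\qquad g=G+h\varphi.$$
Then $\|(f,g)\|_k\lesssim1$.

Let $b\in(0,2^{NJ}h)\setminus h\mathbb Z$. The global solutions are the points of the cube with lattice value $h\lfloor b/h\rfloor$ at which $\varphi=b/h-\lfloor b/h\rfloor$. At each of them the only multiplier is $-r^k/h$. This number is also the slope of $V$ near $b$, so $\rho(b)\ge r^k/h$.

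If $k<N$, the interval is $(0,1)$ and $r^k/h=2^{(N-k)J}\to\infty$ as $J\to\infty$. This proves Theorem 4.1(ii).

## 5 The exact order of calmness

Theorem 4.1 does not control $\rho$. Inequality (5) is also affected by jumps of $V$, and by parts of the image which lie over a null set of right-hand sides. Define
$$T(t):=\sup\ \operatorname{meas}\{b\in\mathcal B:\ \rho(b)>t\},$$
where the supremum is over all normalized problems (4) with the given $n,m,p,k$.

**Theorem 5.1.** *Let $1\le p\le m$, $p<n$, $k>1$ and $N=n-p+1$. Then $T(t)\asymp t^{-q}$ for $t\ge1$, where*
$$q=\begin{cases}0&\text{if }k<N,\\[2pt] 1&\text{if }k\ge N,\ p=1,\\[2pt] \min\Big\{1,\ 2-\dfrac{N+1}{k}\Big\}&\text{if }k\ge N,\ p\ge2.\end{cases}$$

Before the proof we describe the geometry of a right-hand side at which (5) fails. Consider a normalized problem on a torus, fix $t\ge1$, and let $E:=\{b\in\mathcal B:\rho(b)>t\}$.

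**Lemma 5.1.** *There is an at most countable family of disjoint balls $B(b,2w)$, with $b\in E$ and $0<w\le2/t$, such that $\operatorname{meas}E\lesssim\sum w^m$. Each ball comes with a point $x_0$ of the torus, a point $y_0\in g(x_0)-D$ with $|y_0-b|=w$, and the number $u_0=f(x_0)/t$, such that*

$$f(x)/t+|y-b|\ge u_0+w\qquad\text{whenever }y\in g(x)-D.\tag{6}$$

*Put $\nu=(y_0-b)/w$. Suppose that a unit vector $e$ satisfies $|e-\nu|\le\frac18$ for two distinct balls, and that a segment parallel to $e$ meets both of their sets $B(y_0,w/8)$. Then the segment contains a point $y^*$ such that, for one of the two balls,*

$$f(x)/t\ge u_0+\tfrac34w\qquad\text{whenever }y^*\in g(x)-D.\tag{7}$$

**Proof.** For $b\in E$, let $(x_0,y_0)$ minimize the left-hand side of (6), and put $w=|y_0-b|$. The minimum is less than $V(b)/t$. Hence $w>0$, and $w\le2/t$ because $|f|\le1$. Vitali's covering lemma gives the disjoint family.

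For the last assertion, orient the line of the segment by $e$. The two balls cut disjoint intervals on it. Take the later ball, and let $y^*$ be the point of the line nearest to its centre $b$. Then $|y^*-b|\le w/8+w/8$, so (6) gives (7). Every $y\in B(y_0,w/8)$ satisfies $\langle y-y^*,e\rangle=\langle y-b,e\rangle>0$. Thus $y^*$ comes after the earlier ball and before the set $B(y_0,w/8)$ of the later one. It therefore lies on the segment. $\square$

Fix a finite $\frac1{50}$-net $\mathcal E$ of the unit sphere of $\mathbb R^m$. For any unit vectors $\nu$ and $\omega$ there is $e\in\mathcal E$ with

$$|e-\nu|\le\tfrac18,\qquad|\langle e,\omega\rangle|\ge\tfrac1{40}.\tag{8}$$

Indeed, we may assume $\langle\nu,\omega\rangle\ge0$ and approximate the direction of $\nu+\omega/20$.

**Proof of Theorem 5.1.** For $k<N$ the assertion follows from Theorem 4.1(ii). Let $k\ge N$. We first prove the upper bound, by estimating $\sum w^m$ over the balls of Lemma 5.1.

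**(A) The case $p=1$.** Here we use only (R1). Assign to each ball a vector $e$ satisfying (8) with $\omega=(1,0,\dots,0)$, and consider the balls with a given $e$.

Parametrize the lines parallel to $e$ by $\beta_i=y_i-(e_i/e_1)y_1$, $i=2,\dots,m$. If $m=1$, there is a single line and $\beta$ is omitted. On a given line, let $y(x)$ be the point whose first coordinate is $g_1(x)$. Put
$$S(c,\beta):=\{x:\ f(x)/t\le c,\ y(x)\in g(x)-D\}.$$

Associate with each ball the pairs $(c,\beta)$ for which $u_0\le c\le u_0+w/2$ and the line meets $(y_0-D)\cap B(y_0,w/8)$. These pairs form a set of measure $\gtrsim w^m$. For each of them, $x_0\in S(c,\beta)$ and $y(x_0)\in B(y_0,w/8)$.

The map $y(\cdot)$ sends each component of $S(c,\beta)$ onto a segment. By (7), two balls associated with the same pair have their points $x_0$ in different components. So a pair is associated with at most $\operatorname{cc}S(c,\beta)$ balls.

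Now $S(c,\beta)=\{\Psi\ge a\}$, where
$$\Psi=\big(-f,\ (g_i-(e_i/e_1)g_1)_{i\ge2}\big),\qquad a=(-tc,\beta).$$
Here $\|\Psi\|_k\lesssim1$, and $a$ ranges over a fixed bounded box. In a component of $\{\Psi\ge a\}$, choose a point whose set $I$ of active inequalities is maximal. The component of $\{\Psi_I=a_I\}$ through this point stays in $\{\Psi\ge a\}$, since otherwise (F5) would produce a larger active set. Hence
$$\operatorname{cc}\{\Psi\ge a\}\le\sum_I\operatorname{cc}\Psi_I^{-1}(a_I).$$

The term $I=\emptyset$ equals $1$, and the terms with $|I|>n$ vanish almost everywhere. Theorem 2.1 applies to all other terms, because $k\ge N=n$. Integration in $(c,\beta)$ gives $\sum w^m\lesssim1/t$.

**(B) The case $p\ge2$: local structure.** Apply (R2) and (R1). From here to the end of (E), $n$ is the dimension of the resulting torus. Thus $D=\{O\}$, $m\ge2$ and $N=n-m+1$. Put $F:=(f/t,g)$, so that $\|F\|_k\le1$. Let $\operatorname{pr}(u,y):=y$.

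Fix a ball and put $z=F(x_0)=(u_0,y_0)$. Define
$$a_j:=(\varepsilon/8)^{j+1}\varepsilon w,\qquad j=-1,\dots,m+1.$$
Let $r$ be the largest power of $\frac12$ with $Ar^k\le a_{m+1}$. Then

$$r^k\asymp w\lesssim1/t.\tag{9}$$

Choose a dyadic cube $Q$ of side $r$ containing $x_0$. Let $P$ be the Taylor polynomial of $F$ on $Q$. Take the sets $\Sigma_j=\Sigma_j(Q)\subset\mathbb R^{1+m}$ of Lemma 3.1, chosen once for each $Q$.

By (1), $d(z;\Sigma_{m+1})\le a_{m+1}$. The *type* of the ball is the least $j$ with $d(z;\Sigma_j)\le a_j$. Put $R=a_{j-1}/4$, so that $R\asymp w$ and $R\le\varepsilon w$. A point of $\Sigma_j$ nearest to $z$ is at distance greater than $2R$ from $\Sigma_{j-1}$. Apply Lemma 3.1 there. Since $2a_j=\varepsilon R$, we obtain a $j$-dimensional subspace $L$ and a continuous map $\xi:L\cap B(O,R)\to Q$ with $P(\xi(h))\in\Sigma_j$ and

$$|P(\xi(h))-z-h|\le2\varepsilon R,\qquad|F(\xi(h))-z-h|\le2\varepsilon R.\tag{10}$$

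Write $h=(h_0,\bar h)$. We have
$$|y_0+\bar h-b|\le w+\langle\nu,\bar h\rangle+|\bar h|^2/(2w).$$
Insert the points $F(\xi(\pm h))$, $|h|=R$, into (6). By (10),

$$|h_0+\langle\nu,\bar h\rangle|\le4\varepsilon|h|\qquad\forall h\in L.\tag{11}$$

In particular $j\le m$, and $|h|\le2|\bar h|$ on $L$.

**(C) Balls of type $j\le m-2$.** Such a ball lies within distance $\lesssim r^k$ of $\operatorname{pr}\Sigma_{m-2}(Q)$, a set of diameter $\lesssim r$. There are $r^{-n}$ cubes of side $r$, and the balls are disjoint. By (F2), the balls of these types with a given $r$ satisfy

$$\sum w^m\lesssim r^{-n}\,r^{2k}\,r^{m-2}=r^{2k-N-1}\le r^{kq}.\tag{12}$$

**(D) Balls of types $m$ and $m-1$.** Let $\pi_e$ be the orthogonal projection of $\mathbb R^m$ onto $e^\perp$. We assign to each ball a direction $e\in\mathcal E$ and a linear map $\Lambda$ on $\mathbb R^{1+m}$.

- For type $m$, choose $|e-\nu|\le\frac18$ and put $\Lambda h=(h_0,\pi_e\bar h)$.
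- For type $m-1$, the space $\operatorname{pr}L$ is a hyperplane $\omega^\perp$. Choose $e$ as in (8) and put $\Lambda h=\pi_e\bar h$.

In both cases $|h|\le80|\Lambda h|$ on $L$. For type $m$ this follows by solving (11) for the component of $\bar h$ along $e$. For type $m-1$ it follows from $|\pi_e\bar h|\ge|\bar h|/40$ on $\omega^\perp$. Thus $\Lambda|_L$ is an isomorphism onto $\mathbb R\times e^\perp$ or $e^\perp$, respectively.

For $\zeta$ in this range with $|\zeta|\le R/160$, the map
$$h\mapsto(\Lambda|_L)^{-1}\big(\zeta-\Lambda[F(\xi(h))-z-h]\big)$$
sends $L\cap B(O,R)$ into itself, by (10). The same is true with $P$ in place of $F$. Brouwer's theorem gives:

$$\text{the ranges of }\Lambda\circ F\circ\xi\text{ and of }\Lambda\circ P\circ\xi\text{ contain }B(\Lambda z,R/160).\tag{13}$$

Call $x\in Q$ a *low point* of the ball if $|F(x)-z|\le2R$. Every $\xi(h)$ is a low point, and $g$ maps low points into $B(y_0,w/8)$.

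We say that the ball *charges* a pair $(c,\beta)\in\mathbb R\times e^\perp$ if $c\le u_0+w/2$ and some continuum in
$$\{x:\ f(x)/t\le c,\ \pi_eg(x)=\beta\}$$
contains both a low point and a point with $f/t=c$. The continuum may be a single point. The charged pairs form a closed set, because Hausdorff limits of continua are continua.

Suppose that two balls with the same $e$ charge the same pair. Their continua cannot meet the same component of $(f,\pi_eg)^{-1}(tc,\beta)$. Otherwise the union of the two continua and that component would be a continuum on which $f/t\le c$. Its image under $g$ would be a segment as in Lemma 5.1, contrary to (7).

This argument applies to balls of any two sizes. Hence at most $\operatorname{cc}(f,\pi_eg)^{-1}(tc,\beta)$ balls with direction $e$ charge $(c,\beta)$. Theorem 2.1, with $d=m$ and $k\ge N$, gives

$$\sum_{\text{balls}}\operatorname{meas}\{\text{charged pairs}\}\lesssim1/t.\tag{14}$$

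By (13), a ball of type $m$ charges a set of measure $\gtrsim w^m$.

Consider a ball of type $m-1$, and let $\Delta:=B(\pi_ey_0,R/160)\subset e^\perp$. By (13), for each $\beta\in\Delta$ the level set $\{\pi_eg=\beta\}$ contains a low point. Call $\beta$ *confined* if $f/t<u_0+w/2$ on every component of this level set that contains a low point. The confined values form a relatively open subset of $\Delta$.

If $\beta\in\Delta$ is not confined, then (F5) shows that $(c,\beta)$ is charged for every $c\in[u_0+w/4,\,u_0+w/2)$. So the ball again charges a set of measure $\gtrsim w^m$, unless the confined values fill at least half of $\Delta$.

By (14), all balls of types $m$ and $m-1$, apart from these exceptions, contribute $\lesssim1/t$ to $\sum w^m$.

**(E) The remaining balls.** Each has type $m-1$ and a set of confined values of measure $\gtrsim w^{m-1}$. Fix $e$, $r$ and $\beta$. We count the balls with these $e$ and $r$ for which $\beta$ is confined. For each of them choose a low point $x\in Q$ with $\pi_eg(x)=\beta$.

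These points lie in distinct components of $\{\pi_eg=\beta\}$. Indeed, on a common component we would have $f/t<u_0+w/2$ for both balls, and its image under $g$ would contradict (7).

Apply Section 2 to $\Phi=\pi_eg$, with $d=m-1$. There are two possibilities.

*The point $x$ is $Q$-stable.* By Theorem 2.1, the number of such balls is bounded by a function of $\beta$ with integral $\lesssim\max\{1,r^{k-N-1}\}$.

*The point $x$ is not $Q$-stable.* Then $\beta\in Y(Q,1)$. By (13), the line $\pi_e^{-1}(\beta)$ meets $\operatorname{pr}\Sigma_{m-1}(Q)$ inside the ball. This set has dimension at most $m-1$, so almost every line parallel to $e$ meets it in finitely many points. By (F1), their number is $\lesssim1$. Since the balls are disjoint, for almost every $\beta$ each cube $Q$ accounts for $\lesssim1$ of them. By (2), the number of such balls is bounded by a function with integral
$$\lesssim r^{-n}r^{k+m-2}=r^{k-N-1}.$$

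Integration in $\beta$ gives $\sum w^{m-1}\lesssim\max\{1,r^{k-N-1}\}$. By (9), the remaining balls with a given $r$ therefore satisfy

$$\sum w^m\lesssim\max\{r^k,\ r^{2k-N-1}\}=r^{kq}.\tag{15}$$

Since $k\ge N\ge2$, we have $\frac12\le q\le1$. Summing (12) and (15) over the dyadic $r$ with $r^k\lesssim1/t$, and adding the contribution of (D), we obtain
$$\operatorname{meas}E\lesssim t^{-q}+t^{-1}\lesssim t^{-q}.$$

**(F) Lower bounds.** Let $d\in\{1,2\}$, $d\le p$, and $n_0=N+d-1$. Fix a smooth map $G_0:\mathbb R^{n_0}\to\mathbb R^d$, supported in $(\frac23,1)^{n_0}$, whose range contains $[0,1]^d$. Let $f$ be a smooth function of $x_1$ with values in $[0,1]$, equal to $0$ for $x_1\le\frac13$ and to $1$ for $x_1\ge\frac23$.

First take $d=1$ and $g=G_0$. Then $V(0)=0$ and $V(b)=1$ for $0<b\le1$, so $\rho(b)\ge1/b$. Hence $T(t)\gtrsim1/t$ for every $p\ge1$.

Now let $p\ge2$ and $d=2$. Then $2k>n_0=N+1$, so Lemma 4.1 gives a map $G$ with $h=2^{-2kJ}$. Put
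$$g(x)=G(3x)+G_0(x).$$
The range of $G$ is a null set. Hence $V(b)=1$ for almost every $b$ in the square $[0,2^{n_0J}h]^2$, while $V=0$ at the lattice points. Thus $\rho\ge1/(2h)$ almost everywhere on this square, whose area is $h^{2-(N+1)/k}$. Choosing the least $J$ with $1/(2h)>t$ gives $T(t)\gtrsim t^{-2+(N+1)/k}$. $\square$

**Remark.** Let $k\ge N+1$, or $k\ge n$ if $p=1$. Suppose that the right-hand side of a normalized problem is random, with a density on $[-1,1]^m$ bounded by $\alpha$. For $t\ge\max\{1,C\alpha/\delta\}$, the probability that the problem is feasible and the penalty in (5) is not exact is at most $\delta$. The constant $C$ depends only on $n$, $m$ and $k$.

## 6 Comparison with metric regularity

Let $R_b$ be the feasible region of (4). In the sense used in [12], the constraints are *metrically regular* at $\bar x\in R_b$ with constant $\kappa$ if

$$d(x;R_b)\le\kappa\,d(g(x)-b;D)\qquad\text{for all }x\in X\text{ near }\bar x.\tag{16}$$

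**Theorem 6.1.** *Let $k>N$. For every $t\ge1$ there are a normalized $C^\infty$ problem and a subset of $\mathcal B$ of measure*
$$\gtrsim t^{-(k-N)/(k-1)}$$
*on which (16), with $\kappa=t$, fails at every global solution.*

**Proof.** In Example 4.1 we now have $h=r^k$, and the interval of right-hand sides has length $r^{k-N}$. At every global solution, $0<|\nabla g(\bar x)|\lesssim r^{k-1}$. Testing (16) along the normal to the level set gives
$$\kappa\ge1/|\nabla g(\bar x)|\gtrsim r^{1-k}.$$
Choose $J$ so that $r^{1-k}$ is comparable to a sufficiently large constant multiple of $t$. $\square$

For every $k>N$, the exponent $(k-N)/(k-1)$, which is Yomdin's, is strictly smaller than the exponent $q$ of Theorem 5.1. Therefore neither the integrability of the multipliers nor the law for calmness can be obtained by estimating the constant in (16). In this quantitative sense, conditions that involve the objective function hold more often than the corresponding constraint qualification.

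## 7 Further developments

We have not studied how the constants depend on the dimensions. Such information would be needed to pass to isoperimetric problems, whose domain is infinite-dimensional although their image is not. Theorem 5.1 concerns conical separation. The corresponding law for parabolic separation, that is, for saddle points of the quadratic augmented Lagrangian, is not determined here.

## References

[1] Bates S.M., *Toward a Precise Smoothness Hypothesis in Sard's Theorem*, Proc. Amer. Math. Soc., Vol. 117, pp. 279–283, 1993.

[2] Bochnak J., Coste M. and Roy M.-F., *Real Algebraic Geometry*, Springer, Berlin, 1998.

[3] Bolte J., Hochart A. and Pauwels E., *Qualification Conditions in Semialgebraic Programming*, SIAM Journ. Optim., Vol. 28, pp. 1867–1891, 2018.

[4] Burke J.V., *Calmness and Exact Penalization*, SIAM Journ. Control Optim., Vol. 29, pp. 493–497, 1991.

[5] Clarke F.H., *A New Approach to Lagrange Multipliers*, Math. Oper. Res., Vol. 1, pp. 165–174, 1976.

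[6] Drusvyatskiy D., Ioffe A.D. and Lewis A.S., *Generic Minimizing Behavior in Semialgebraic Optimization*, SIAM Journ. Optim., Vol. 26, pp. 513–534, 2016.

[7] Giannessi F., *Constrained Optimization and Image Space Analysis*, Vol. 1, Springer, 2005.

[8] Ivanov L.D., *Variations of Sets and Functions* (in Russian), Nauka, Moscow, 1975.

[9] Kaufman R., *A Singular Map of a Cube onto a Square*, Journ. Differential Geom., Vol. 14, pp. 593–594, 1979.

[10] Kronrod A.S., *On Functions of Two Variables* (in Russian), Uspekhi Mat. Nauk, Vol. 5, pp. 24–134, 1950.

[11] Kurdyka K., *On a Subanalytic Stratification Satisfying a Whitney Property with Exponent 1*, Lecture Notes in Math., Vol. 1524, Springer, pp. 316–322, 1992.

[12] Moldovan A. and Pellegrini L., *On a Necessary and Sufficient Condition for Regularity in Constrained Optimization*, Working Paper 31, Dipartimento di Scienze Economiche, Università di Verona, 2006.

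[13] Nadler S.B., *Continuum Theory: An Introduction*, Marcel Dekker, New York, 1992.

[14] Spingarn J.E. and Rockafellar R.T., *The Generic Nature of Optimality Conditions in Nonlinear Programming*, Math. Oper. Res., Vol. 4, pp. 425–430, 1979.

[15] Vitushkin A.G., *On Multidimensional Variations* (in Russian), Gostekhizdat, Moscow, 1955.

[16] Whitney H., *A Function Not Constant on a Connected Set of Critical Points*, Duke Math. Journ., Vol. 1, pp. 514–517, 1935.

[17] Yomdin Y., *The Geometry of Critical and Near-Critical Values of Differentiable Mappings*, Math. Ann., Vol. 264, pp. 495–515, 1983.

[18] Yomdin Y. and Comte G., *Tame Geometry with Application in Smooth Analysis*, Lecture Notes in Math., Vol. 1834, Springer, 2004.
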